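# Coverage of Roads and Thin Sets by Dubins Vehicles: When the Cube-Root Law Can Be Beaten

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A team of $m$ vehicles flies at unit speed with minimum turning radius $\rho$, waiting for a random target. For targets uniform on a planar region, the optimal expected wait is known to be of order $m^{-1/3}$. We determine how far this rate can be improved when targets are confined to a thin set. For every compactly supported target distribution, the wait is either $\Theta(m^{-1/3})$ or $o(m^{-1/3})$, and a geometric covering condition decides which. The first case can occur on a set of dimension one, with a lower-bound constant arbitrarily close to the one known for a full region. For targets uniform on a $C^{1,\alpha}$ curve, the worst-case exponent is $(1+\alpha)/(3+\alpha)$. On a $C^2$ curve there is a phase transition: the wait is $\Theta(1/m)$ if the curvature never exceeds $1/\rho$, and $\Theta(m^{-1/2})$ otherwise. The lower bounds hold for all loitering policies, and in general they cannot be obtained by treating the vehicles as able to stop.

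## I. INTRODUCTION

The events that a surveillance team must inspect often occur along a road, a border or a coastline. Agents that can hover profit greatly from this. With $m$ agents, the expected distance to a target is of order $m^{-1/2}$ in a region and $1/m$ on a curve. We ask how much of this gain is available to fixed-wing aircraft, which can neither stop nor turn sharply.

Our starting point is the coverage problem of Enright, Savla and Frazzoli [1]; see also [2]–[4]. For targets uniform on a convex region of area $A$, they obtain the asymptotic lower bound $\frac34(3\rho A/m)^{1/3}$, and a Strip Loitering policy of the same order. Their lower bound freezes the vehicles and measures the area of their reachable sets, so it says nothing about sets of zero area. For the related traveling salesperson problem, Adler, Gal and Karaman [5] treat general dynamics when the targets have a density, and self-similar target sets for Euclidean motion. For holonomic coverage, singular distributions are covered by quantization theory [6].

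This paper makes three contributions, all for fixed $\rho$ and growing $m$.

1) We prove a lower bound that uses the motion of the vehicles. It replaces area by the number of thin, flyable corridors needed to cover the targets. With a matching policy, it identifies exactly which compactly supported distributions obey the cube-root law (Theorem 5.2).

2) We construct distributions showing that thin supports can be of little help. These give the sharp worst-case exponents for curves of class $C^{1,\alpha}$ and for sets of dimension $s\le1$ (Theorems 4.4, 4.6 and 5.3). In dimension one, the lower bound of [1] can persist with almost the same constant.

3) We locate a phase transition for targets on a $C^2$ curve, and determine the critical window for a circle (Theorems 6.2 and 6.3).

The table compares the optimal waits. A *road* is a curve with uniformly distributed targets, and *parked* vehicles are Dubins vehicles allowed to wait at rest.

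| Targets | Holonomic | Parked | Flying |
|---|---|---|---|
| $C^2$ road, curvature at most $1/\rho$ | $\Theta(1/m)$ | $\Theta(1/m)$ | $\Theta(1/m)$ |
| Any other $C^2$ road | $\Theta(1/m)$ | $\Theta(1/m)$ | $\Theta(m^{-1/2})$ |
| The $C^{1,\alpha}$ road of Theorem 4.4 | $\Theta(1/m)$ | $O(m^{-(1+\alpha)/2})$ | $m^{-\frac{1+\alpha}{3+\alpha}+o(1)}$ |
| The one-dimensional set of Theorem 4.6 | $\le m^{-1+o(1)}$ | $\le m^{-1/2+o(1)}$ | $\Theta(m^{-1/3})$ |

Our covering condition is a curved version of tube-nullity, which Carbery, Soria and Vargas [7] studied in Fourier analysis. Shmerkin and Suomala [8] constructed random sets of dimension one that cannot be covered efficiently by tubes around lines or algebraic curves of bounded degree. For convex curves they obtained every dimension above $5/3$. Orponen [9] treated straight tubes in dimensions below one. Theorem 4.6 borrows from [8] the scheme of refining a measure at random while controlling its line integrals. Here the integrals must be controlled along the track of every point attached to a moving vehicle, with almost no loss in the constant. The moment estimate in Theorem 4.4 follows Berman's method of local nondeterminism [10], and linearizing a curve at the square-root scale is a standard device.

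Section II states the problem and Section III collects the geometry. Section IV contains the lower bounds, Section V the policy, and Section VI the phase transition. Section VII concludes.

## II. NOTATION AND PROBLEM FORMULATION

A vehicle has configuration $g=(p,\theta)$ and obeys
$$\dot p=(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |\omega|\le 1/\rho .$$
Its paths are called *admissible*. Its *Dubins frame* has origin $p$ and first axis along its heading. Let $L(g,q)$ be the least time needed to reach the point $q$, with free final heading, and let $\mathcal R_t(g)=\{q:L(g,q)\le t\}$.

Targets have a compactly supported Borel probability distribution $\mu$. A policy is a family of $m$ admissible trajectories $g_i(t)$, $t\ge0$, which may leave the support of $\mu$. Following [1], the optimal coverage cost is
$$W_m=\inf_{\text{policies}}\ \liminf_{T\to\infty}\frac1T\int_0^T\!\!\int\min_i L(g_i(t),q)\,d\mu(q)\,dt .$$
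Our upper bounds hold at every instant, so all results also hold with $\limsup$ in this definition. The parked and holonomic costs are
$$P_m=\inf_{g_1,\dots,g_m}\int\min_iL(g_i,q)\,d\mu,\qquad H_m=\inf_{p_1,\dots,p_m}\int\min_i|p_i-q|\,d\mu .$$
Clearly $H_m\le P_m\le W_m$. The lower bound of [1] is a bound on $P_m$.

A *road* is a compact simple regular $C^1$ curve, closed or not, with $\mu$ equal to normalized arclength. It is of class $C^{1,\alpha}$ if its unit tangent is $\alpha$-Hölder, and $C^{1,0}$ means $C^1$. On a road, a disc of radius $r$ has mass $O(r)$. Together with equal spacing of the agents, this gives $H_m=\Theta(1/m)$.

Dimension means upper box dimension. Thus a set has dimension at most $s$ if it can be covered by $r^{-s-o(1)}$ discs of radius $r$ as $r\to0$.

**Unless $\rho$ is displayed, lengths and times are scaled so that $\rho=1$.** The letters $c,C$ denote positive constants that may change from line to line, and $|E|$ is the Lebesgue measure of a set $E$.

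## III. CORRIDORS AND THE REACHABLE SET FOR THE DUBINS VEHICLE

Two configurations at distance $d$ are joined by a left turn, a segment and a left turn of total length at most $d+2+4\pi$. While $|\theta|<\pi/2$, a path is a graph over the $x$-axis, and
$$\frac{dy}{dx}=\tan\theta,\qquad \frac{d\sin\theta}{dx}=\omega . \tag{1}$$
In the Dubins frame this gives $|\sin\theta|\le x$, so
$$\mathcal R_t\subset\{0\le x\le t,\ |y|\le1-\sqrt{1-x^2}\},\qquad t\le\tfrac12 . \tag{2}$$
The set on the right has area $(1+o(1))t^3/3$ as $t\to0$.

A *corridor of width* $w\in(0,1]$ is the closed $w$-neighborhood of an admissible path of length one, called its *axis*. The *axis frame* is the Dubins frame at the midpoint of the axis. In this frame the axis, extended by its tangent rays, is the graph of a function $\psi$ on $\mathbb R$ with heading $|\theta|\le\frac12$. The corridor lies in
$$\{|x|\le\tfrac32,\ |y-\psi(x)|\le2w\}. \tag{3}$$

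Let $N_\tau(w)$ be the least number of corridors of width $w$ that leave mass at most $\tau$ uncovered. A set is *corridor-null* if it has countable covers by corridors with arbitrarily small total width.

**Lemma 3.1:** Let $J$ be a time interval of length $\frac12$ and let $0<\delta\le\frac12$. For each trajectory $g(t)$, a single corridor of width $\delta^2$ contains $\mathcal R_\delta(g(t))$ for all $t\in J$. Each point lies in $\mathcal R_\delta(g(t))$ for a set of times $t\in J$ of measure at most $3\delta$.

*Proof:* Take as axis the path flown during the unit interval whose first half is $J$. Two admissible paths with the same initial configuration are at most $u^2$ apart after time $u$, because their accelerations differ by at most $2$. Hence $L(g(t),q)=u\le\delta$ implies $|q-p(t+u)|\le\delta^2$.

It also implies $|q-p(t)|\le\delta$. In the axis frame $\dot x\ge\cos\frac12>\frac23$, so this can hold for time at most $3\delta$. ∎

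**Lemma 3.2:** Suppose a vehicle has abscissa $x_0$ and heading $|\theta|\le\frac12$, and let $0<a\le\frac14$. Every admissible continuation reaches the line $x=x_0+a$ within time $2a$. The possible ordinates of first arrival form a closed interval of length at least $a^2$.

*Proof:* By (1), $|\sin\theta|\le\sin\frac12+\frac14<\frac34$ until arrival, so $\dot x>\frac12$. The extreme ordinates come from $\omega\equiv\pm1$, and constant controls give all values between them. Since $d\tan\theta/d\sin\theta\ge1$, the extremes differ by at least $\int_0^a2u\,du=a^2$. ∎

**Remark 3.3:** For $\theta=0$ the interval is symmetric. Thus, for $\delta\le\frac18$, a parked vehicle reaches every point of the rectangle $[\delta,2\delta]\times[-\delta^2/2,\delta^2/2]$ within time $4\delta$.

## IV. LOWER BOUNDS

A flying vehicle keeps a point within short reach only briefly. A point that is usually within short reach must therefore lie close to many flight paths.

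**Theorem 4.1:** Let $0<\tau<1$ and $0<\delta\le\frac12$. If $W_m<\tau\delta/4$, then
$$N_\tau(\delta^2)\le12\,m\delta\log(6/\tau).$$

*Proof:* Some policy has mean cost less than $\tau\delta/4$ on some interval $J$ of length $\frac12$. Call $q$ *good* if the mean of $\min_iL(g_i(t),q)$ over $J$ is at most $\delta/2$. By Markov's inequality, the other points have mass at most $\tau/2$.

A good point satisfies $\min_iL(g_i(t),q)\le\delta$ for a total time of at least $\frac14$. It therefore lies in at least $1/(12\delta)$ of the $m$ corridors given by Lemma 3.1, counted with multiplicity. In particular, $12m\delta\ge1$.

Sample $k=\lceil12m\delta\log(2/\tau)\rceil$ of these corridors independently and uniformly. Each good point is missed with probability at most $e^{-k/(12m\delta)}\le\tau/2$. Hence some sample leaves mass at most $\tau$ uncovered. Finally, $k\le12m\delta(1+\log(2/\tau))\le12m\delta\log(6/\tau)$. ∎

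**Corollary 4.2:** Let $\mu(B)>0$, $K\ge1$ and $0\le\beta\le1$. Suppose that $\mu(B\cap T)\le Kw^\beta$ for every corridor $T$, where $w$ is its width. Then, for all $m$,
$$W_m\ge c\,(Km)^{-1/(1+2\beta)},$$
where $c$ depends only on $\mu(B)$.

*Proof:* Put $\tau=\mu(B)/2$, so that $N_\tau(\delta^2)\ge\tau/(K\delta^{2\beta})$. The conclusion of Theorem 4.1 then fails for
$$\delta=\frac{\tau}{13\log(6/\tau)}(Km)^{-1/(1+2\beta)} .$$
Hence $W_m\ge\tau\delta/4$. ∎

**Remark 4.3:** Taking $\beta=0$ and $K=1$ gives $W_m\ge c/m$ for every $\mu$, with an absolute constant.

### *Rough Roads*

**Theorem 4.4:** For every $0\le\alpha<1$ there is a $C^{1,\alpha}$ road with
$$W_m\ge m^{-\frac{1+\alpha}{3+\alpha}-o(1)} .$$

*Proof:* Put $\gamma=1+\alpha$. Fix a smooth function $\Psi$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Let $U_{ni}$ be independent and uniform on $[-1,1]$, and set
$$f(x)=\sum_{n\ge1}a_n\sum_{i=0}^{2^n-1}U_{ni}\Psi(2^nx-i),\qquad a_n=c_0n^{-2}2^{-\gamma n}.$$
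The derivative of the $n$th layer has supremum norm and $\alpha$-Hölder seminorm $O(c_0n^{-2})$. Thus $f\in C^{1,\alpha}$, and $|f'|\le\frac1{10}$ if $c_0$ is small. The road is the graph of $f$ over $[0,1]$, and all sets of abscissas below are subsets of $[0,1]$. Write $\Lambda=\Lambda(\varepsilon)=\log(3+1/\varepsilon)$.

*Step 1: lines.* We show that almost surely there is a constant $C$ such that
$$|\{|f-l|\le\varepsilon\}|\le C\Lambda^4\varepsilon^{1/\gamma} \tag{4}$$
for all $\varepsilon>0$ and all affine functions $l$ with $|l'|\le15$.

Fix $l$ and $\varepsilon=2^{-j}$ with $j\ge1$, and let $Y$ be the left side of (4). Take $0=x_0<x_1<\dots<x_k<1$ and put $u=x_k-x_{k-1}$. Choose $n$ with $2^{1-n}\le u<2^{2-n}$. Some bump in layer $n$ equals $1$ at $x_k$ and vanishes at all the earlier points. Conditionally on all other coefficients, the event $|f(x_k)-l(x_k)|\le\varepsilon$ has probability at most
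$$\min\{1,\varepsilon/a_n\}\le\chi(u):=\min\{1,\,C\varepsilon u^{-\gamma}\log^2(4/u)\}.$$
By induction, the $k$ corresponding events occur together with probability at most $\prod_i\chi(x_i-x_{i-1})$.

For $u\ge\varepsilon^{1/\gamma}$ we have $\varepsilon u^{-\gamma}\le\varepsilon^{1/\gamma}/u$. Therefore $\int_0^1\chi\le b:=Cj^3\varepsilon^{1/\gamma}$. Integration over the points gives $\mathbb EY^k\le k!\,b^k$. It follows that $\mathbb Ee^{Y/(2b)}\le2$, and so $\Pr(Y>10jb)\le2e^{-5j}$.

Only bounded intercepts matter. There are $O(4^j)$ lines whose coefficients lie in $\frac\varepsilon4\mathbb Z$ and in a given bounded range. By the Borel–Cantelli lemma, almost surely all of them satisfy $Y\le10jb$ for all large $j$. Enlarging a given $\varepsilon$ to a dyadic number in $[4\varepsilon,8\varepsilon)$ and rounding the coefficients proves (4) for small $\varepsilon$. The other values are absorbed in $C$. Fix a realization satisfying (4).

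*Step 2: curves of bounded curvature.* Let $S(\varepsilon)$ be the supremum of $|\{|f-\psi|\le\varepsilon\}|$ over all $\psi\in C^{1,1}$ with $|\psi'|\le15$ and $|\psi''|\le\sec^3\frac32$. Define the finite, nonincreasing function
$$V(\varepsilon)=1+\sup_{t\ge\varepsilon}t^{-1/\gamma}S(t).$$

Fix $\psi$ and $\varepsilon\le1$, and put $E=\{|f-\psi|\le\varepsilon\}$. Take a maximal subset of $E$ whose points are at least $\sqrt\varepsilon$ apart, and let $k$ be its size. Within distance $\sqrt\varepsilon$ of each chosen point, $\psi$ differs from a tangent line by $O(\varepsilon)$. Hence (4) gives
$$|E|\le Ck\Lambda^4\varepsilon^{1/\gamma}.$$

To bound $k$, consider a gap between consecutive chosen points with length in $[d,2d)$, where $\sqrt\varepsilon\le d\le1$. On this gap, $f-\psi$ differs from its chord by $O(d^\gamma)$. At the endpoints its absolute value is at most $\varepsilon\le d^\gamma$. Thus $|f-\psi|\le C_1d^\gamma$ on the whole gap, with $C_1\ge1$. The number of such gaps is therefore at most
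$$S(C_1d^\gamma)/d\le CV(\varepsilon^{\gamma/2}).$$
Summing over the $O(\Lambda)$ values $d=2^i\sqrt\varepsilon$ gives $k\le C\Lambda V(\varepsilon^{\gamma/2})$. Since $\Lambda$ and $V$ are nonincreasing,
$$V(\varepsilon)\le C\Lambda^5\,V(\varepsilon^{\gamma/2}).$$
As $\gamma/2<1$, after $O(\log\Lambda)$ iterations the argument exceeds $\frac12$, where $V\le3$. Thus $V(\varepsilon)\le\exp(C\log^2\Lambda)$ for small $\varepsilon$, and $S(\varepsilon)\le\varepsilon^{1/\gamma-o(1)}$.

*Step 3: corridors.* Let $T$ have width $w$. Reverse its axis if necessary so that the heading $\theta_0$ at its midpoint lies in $[-\frac\pi2,\frac\pi2]$.

If $|\theta_0|\le1$, the extended axis is one of the graphs in Step 2, and $\mu(T)\le CS(16w)$. If $|\theta_0|>1$, every chord of the axis has $|\Delta y|\ge|\Delta x|/2$. Chords of the road have $|\Delta y|\le|\Delta x|/10$, so $\mu(T)\le Cw$.

Consequently, for each $0\le\beta<1/\gamma$, all corridors satisfy $\mu(T)\le K_\beta w^\beta$. Apply Corollary 4.2 and let $\beta\to1/\gamma$. ∎

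### *Sets of Small Dimension*

To retain the constant of [1], we build a distribution whose mass in a small moving reachable set is, on time average, hardly larger than the uniform mass.

Fix a smooth probability density $\phi$ supported in the unit disc and positive in its interior. Write $\phi_r=r^{-2}\phi(\cdot/r)$.

**Lemma 4.5:** For all integers $n,k\ge1$ there are points $z_1,\dots,z_k$ in the unit disc such that the function
$$h=\frac1k\sum_{i}\phi_{2^{-n}}(\cdot-z_i)-\phi$$
satisfies, for every line segment $\sigma$,
$$\Big|\int_\sigma h\Big|\le C(2^{-n}+\sqrt v+v),\qquad v=n2^n/k .$$
Moreover, $h$ is supported in the disc of radius $2$ and is $C8^n$-Lipschitz.

*Proof:* The last two properties hold for any choice of points. They reduce the claim, with error $O(2^{-n})$, to the $e^{O(n)}$ segments with endpoints in $16^{-n}\mathbb Z^2\cap[-2,2]^2$.

Sample the $z_i$ independently from $\phi$. For a fixed segment, the variables $\int_\sigma\phi_{2^{-n}}(\cdot-z_i)$ lie in $[0,C2^n]$. Their mean is $\int_\sigma\phi+O(2^{-n})=O(1)$, so their variance is $O(2^n)$. By Bernstein's inequality, their average deviates from its mean by more than $C(\sqrt{u2^n/k}+u2^n/k)$ with probability at most $2e^{-u}$. Take $u$ to be a large multiple of $n$ and apply a union bound. ∎

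**Theorem 4.6:** Let $Q$ be a compact convex region of area $A>0$, and let $\rho>0$.

(a) For every $0<\eta<1$ there is a distribution, supported on a subset of $Q$ of dimension at most one, with
$$\liminf_{m\to\infty}m^{1/3}W_m\ge(1-\eta)\,\tfrac34(3\rho A)^{1/3}.$$

(b) For every $0<s<1$ there is a distribution, supported on a subset of $Q$ of dimension at most $s$, with $W_m\ge m^{-1/(1+2s)-o(1)}$.

*Proof:* Scale so that $\rho=1$, and put $s=1$ in case (a).

*Step 1: construction.* Let $r_n=2^{-n(n-1)/2}$, so that $r_{n+1}=2^{-n}r_n$. Set
$$\text{(a)}\quad k_n=n^52^n,\ \ \varepsilon_n=n^{-2};\qquad\quad\text{(b)}\quad k_n=\lceil2^{sn}\rceil,\ \ \varepsilon_n=n2^{(1-s)n}.$$
Lemma 4.5 gives $k_n$ points and a function $h_n$ whose segment integrals are $O(\varepsilon_n)$. Let $Z_n$ be a uniform choice among these points.

Fix a large $n_0\ge9$. Let $Q'$ consist of the points of $Q$ at distance at least $2r_{n_0}$ from its boundary. The uniform law on $Q'$, convolved with $\phi_{r_{n_0}}$, has density at most $1/|Q'|$. Since $\phi_{r_{n_0}}$ is Lipschitz, a fine discretization gives a finitely valued random point $X\in Q'$ for which this convolution is at most $(1+1/n_0)/|Q'|$.

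With all variables independent, put
$$X_n=X+\sum_{j=n_0}^{n-1}r_jZ_j ,$$
and let $\mu$ be the law of $X_\infty=\lim X_n$. We have $|X_\infty-X_n|\le2r_n$. Hence the support lies in $Q$ and is covered by $C\prod_{j<n}k_j=r_n^{-s-o(1)}$ discs of radius $2r_n$. Since $\log r_{n+1}/\log r_n\to1$, its dimension is at most $s$.

Define the probability densities $f_n(q)=\mathbb E\,\phi_{r_n}(q-X_n)$. They satisfy
$$f_{n+1}(q)-f_n(q)=\mathbb E\,r_n^{-2}h_n\big((q-X_n)/r_n\big). \tag{5}$$

*Step 2: integrals along tracks.* Consider any trajectory $g(t)$, $0\le t\le1$. Let $\Gamma_z(t)$ be the point with fixed coordinates $z$ in the moving Dubins frame. Then $|\dot\Gamma_z-\dot p|\le|z|$. Define
$$M_n=\sup_{u\in\mathbb R^2}\int_0^1f_n(\Gamma_z(t)+u)\,dt .$$
We claim that, with $C$ depending only on $\phi$,
$$M_{n+1}\le(1+C\varepsilon_n)M_n\qquad\text{if }n\ge n_0\text{ and }|z|\le16^{-n}. \tag{6}$$

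Divide $[0,1]$ into intervals $J$ of length $r_n$, and note that $r_n\le16^{-n}$. On each $J$, the track $\Gamma_z$ stays within $2\cdot16^{-n}r_n$ of a straight unit-speed motion. The segment and Lipschitz bounds on $h_n$ give, for every $y\in\mathbb R^2$,
$$\Big|\int_Jr_n^{-2}h_n\big((\Gamma_z-y)/r_n\big)\,dt\Big|\le\frac{C(\varepsilon_n+8^n16^{-n})}{r_n}\le\frac{C\varepsilon_n}{r_n}.$$
The track has speed at most $2$. So the integral vanishes unless $|\Gamma_z-y|\le4r_n$ throughout $J$, and in all cases it is at most
$$C\varepsilon_n\int_Jr_n^{-2}\,\mathbf 1\{|\Gamma_z-y|\le4r_n\}\,dt .$$
The indicator of the disc of radius $4$ is bounded by a constant times a fixed finite sum of translates of $\phi$. Sum over $J$, put $y=X_n-u$, and take expectations. The result is at most $C\varepsilon_nM_n$, which by (5) proves (6).

Thus $|z|\le16^{-n}$ implies
$$M_n\le D_n:=\frac{1+1/n_0}{|Q'|}\prod_{j=n_0}^{n-1}(1+C\varepsilon_j).$$
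In case (a), choose $n_0$ so large that $D_n\le(1+\eta)/A$ for all $n$. In case (b), $D_n=r_n^{s-1-o(1)}$.

*Step 3: the mass of a moving reachable set.* For small $a>0$, let $n$ be the least integer with $r_n\le a^2/n$. Then $n=O(\sqrt{\log(1/a)})$. Hence, as $a\to0$,
$$n\ge n_0,\qquad 2a\le16^{-n},\qquad r_n=o(a^2),\qquad r_n=a^{2+o(1)}.$$

Let $U$ be the closed $3r_n$-neighborhood of $\mathcal R_a$ in the Dubins frame. Its points satisfy $|z|\le2a$, and (2) gives $|U|\le(1+o(1))a^3/3$. A random point with density $f_n$ can be coupled to lie within $3r_n$ of $X_\infty$. Therefore, uniformly over trajectories,
$$\int_0^1\mu(\mathcal R_a(g(t)))\,dt\le\int_U\int_0^1f_n(\Gamma_z(t))\,dt\,dz\le(1+o(1))\frac{D_na^3}{3}. \tag{7}$$

*Step 4: the cost.* In case (a), the right side of (7) is at most $Da^3/3$ for all small $a$, where $D=(1+\eta)^2/A$. Put $\delta=(3/(mD))^{1/3}$. For large $m$, a union bound over the vehicles shows that any policy has, on each unit time interval, mean cost at least
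$$\int_0^\delta\Big(1-\frac{mDa^3}{3}\Big)da=\frac{3\delta}4\ge(1-\eta)\,\frac34\Big(\frac{3A}{m}\Big)^{1/3}.$$

In case (b), the right side of (7) is $a^{1+2s-o(1)}$. The mean cost is therefore at least $a(1-ma^{1+2s-o(1)})$. Take $a=m^{-1/(1+2s)-\zeta}$, with $\zeta>0$ arbitrarily small. ∎

## V. ALGORITHMS AND UPPER BOUNDS

The following policy adapts Strip Loitering [1] to curved lanes. A vehicle that is already turning at full rate cannot quickly reach points on the inside of its turn. Synchronized copies of its lane remove this difficulty.

### *The Corridor Loitering (CL) Policy*

Fix a corridor of width $w$ and a parameter $0<\delta\le\frac18$. In the axis frame, close the graph of $\psi$ over $[-2,2]$ into an admissible loop of length at most $C$. Place $O(1/\delta)$ vehicles on the loop, equally spaced and at most $\delta$ apart.

Now make copies of this moving formation, translated vertically by $k\delta^2$ for all integers $|k|\le\lceil2w/\delta^2\rceil$. The number of vehicles is at most
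$$C\Big(\frac1\delta+\frac{w}{\delta^3}\Big). \tag{8}$$

**Theorem 5.1:** Under the CL policy, at every instant, each point of the corridor can be reached within time $4\delta$. In particular, with an absolute constant $C$,
$$m\ge CN_0(\delta^2)/\delta\quad\Longrightarrow\quad W_m\le4\delta . \tag{9}$$

*Proof:* Let $(x,y)$ lie in the corridor. Some vehicle on the original graph has abscissa in $[x-2\delta,x-\delta]$. By Lemma 3.2, within time $4\delta$ it can reach abscissa $x$ at any ordinate in a closed interval $I$ of length at least $\delta^2$. This interval contains $\psi(x)$.

The copies of this vehicle reach the intervals $I+k\delta^2$. Their union is an interval containing $[\psi(x)-2w,\psi(x)+2w]$, and so it contains $y$ by (3). For (9), run the policy in each of $N_0(\delta^2)$ corridors. ∎

**Theorem 5.2:** Let $\mu$ be any compactly supported distribution. If some corridor-null set has full $\mu$-measure, then $W_m=o(m^{-1/3})$. Otherwise $W_m=\Theta(m^{-1/3})$.

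*Proof:* Finitely many corridors of width one cover the support. By (8) and Theorem 5.1, half of the team can keep every point of the support within time $C_\mu m^{-1/3}$, for large $m$. Thus $W_m=O(m^{-1/3})$ in all cases.

Suppose that a corridor-null set has full measure, and fix $\tau>0$. Finitely many corridors of total width at most $\tau$ cover mass at least $1-\tau$. By (8), for large $m$ the other half of the team can run the CL policy in all of them with $\delta=C(\tau/m)^{1/3}$. Therefore
$$\limsup_m m^{1/3}W_m\le C\tau^{1/3}+C_\mu\tau ,$$
and we let $\tau\to0$.

Conversely, suppose that $\liminf m^{1/3}W_m=0$. Fix $j\ge1$ and $\tau=2^{-j}$, and choose $0<b\le\frac12$ with $12b^3\log(6/\tau)\le2^{-j}$. For some $m$, Theorem 4.1 applies with $\delta=bm^{-1/3}$. It gives a union $E_j$ of corridors of total width at most $2^{-j}$, with $\mu(E_j)\ge1-2^{-j}$. The set $\bigcap_k\bigcup_{j\ge k}E_j$ is corridor-null and has full measure. ∎

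**Theorem 5.3:**

(a) On every $C^{1,\alpha}$ road, $0\le\alpha\le1$,
$$W_m=O\big(m^{-\frac{1+\alpha}{3+\alpha}}\big),\qquad P_m=O\big(m^{-\frac{1+\alpha}2}\big).$$
Moreover, $W_m=o(m^{-1/3})$ on every road.

(b) If the support of $\mu$ has dimension at most $s$, where $0<s\le1$, then
$$W_m\le m^{-\frac1{1+2s}+o(1)},\qquad P_m\le m^{-\frac1{2s}+o(1)},\qquad H_m\le m^{-\frac1s+o(1)}.$$

*Proof:* (a) A piece of road of length $\ell\le1$ lies within $C\ell^{1+\alpha}$ of a tangent segment of length $\ell$. Hence $N_0(w)=O(w^{-1/(1+\alpha)})$, and (9) bounds $W_m$.

Next cut the road into $m$ equal pieces. Each fits in a $\delta\times\delta^2$ rectangle with $\delta=Cm^{-(1+\alpha)/2}$, so Remark 3.3 bounds $P_m$.

On any $C^1$ road, pieces of length $\ell$ lie uniformly within $o(\ell)$ of segments. The road is therefore corridor-null, and Theorem 5.2 applies.

(b) Cover the support by $r^{-s-o(1)}$ discs of radius $r$. Each lies in a corridor of width $r$, and in a $\delta\times\delta^2$ rectangle with $\delta=\sqrt{2r}$. Apply (9) for $W_m$ and Remark 3.3 for $P_m$. For $H_m$, use the centers of the discs. ∎

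**Remark 5.4:** Theorems 4.4 and 4.6 show that these exponents for $W_m$ are sharp, except for $\alpha=1$, which is settled in the next section. It also follows that the sets in Theorem 4.6 have dimension exactly $1$ and $s$. In all of these examples, $P_m$ is smaller than $W_m$ by a power of $m$. No argument that lets the vehicles stop can therefore give the correct exponent.

## VI. THE PHASE TRANSITION

On a smooth road, the rate depends only on whether a vehicle can follow every bend. The next lemma limits how long a corridor can stay on a bend that is too tight.

**Lemma 6.1:** Let $0<\xi\le1$. Let $B$ be a $C^2$ arc with absolute curvature at least $1+\xi$ and total turning at most $2\pi$. The part of $B$ in any corridor of width $w$ has length at most $C\sqrt{w/\xi}$, with an absolute constant.

*Proof:* Work in the axis frame and put $G=y-\psi(x)$ along $B$. By (3), it suffices to bound the length of $\{|G|\le2w\}$. The heading of $B$ is monotone. So $B$ splits into a bounded number of subarcs, on each of which the tangent line makes an angle with the $x$-axis that is always at least $1$ or always at most $1$.

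On a subarc of the first kind, $G$ is monotone, with arclength derivative at least $\sin1-\cos1\tan\frac12>\frac12$ in absolute value. Such a subarc contributes at most $8w\le8\sqrt{w/\xi}$.

A subarc of the second kind is a graph. Let $\vartheta(x)$ be its heading from left to right, and $\theta(x)$ that of the extended axis. By (1), the function $v=\sin\vartheta-\sin\theta$ is monotone, with $|v'|\ge\xi$. The derivative $dG/dx=\tan\vartheta-\tan\theta$ has the sign of $v$ and absolute value at least $|v|$.

The interval where $|v|\le\sqrt{w\xi}$ has length at most $2\sqrt{w/\xi}$. On each of the at most two remaining intervals, $G$ is monotone with $|dG/dx|\ge\sqrt{w\xi}$. There, $\{|G|\le2w\}$ has length at most $4\sqrt{w/\xi}$. Passing from $x$ to arclength costs a factor of at most $\sec1<2$. ∎

**Theorem 6.2:** On a $C^2$ road with maximum absolute curvature $\kappa$,
$$W_m=\begin{cases}\Theta(1/m),&\rho\kappa\le1,\\[2pt] \Theta(m^{-1/2}),&\rho\kappa>1.\end{cases}$$
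In both cases $H_m$ and $P_m$ are $\Theta(1/m)$. The constants depend on the road and on $\rho$.

*Proof:* Scale so that $\rho=1$. If $\kappa\le1$, the road is admissible and $N_0(w)$ is bounded. The claim follows from (9) and Remark 4.3.

If $\kappa>1$, some subarc $B$ satisfies the hypotheses of Lemma 6.1. Corollary 4.2 with $\beta=\frac12$ gives $W_m\ge cm^{-1/2}$. Theorem 5.3(a) with $\alpha=1$ gives the matching upper bound.

In either case Theorem 5.3(a) gives $P_m=O(1/m)$, and $P_m\ge H_m=\Theta(1/m)$. ∎

For a circular perimeter we can describe the passage between the two regimes.

**Theorem 6.3:** Let the road be a circle of radius $\rho/(1+\xi)$, where $0\le\xi\le1$. For all $m\ge1$, with absolute constants,
$$c\rho\Big(\frac1m+\frac{\xi^{1/4}}{\sqrt m}\Big)\le W_m\le C\rho\Big(\frac1m+\frac{\xi^{1/4}}{\sqrt m}\Big).$$

*Proof:* Scale so that $\rho=1$. Remark 4.3 gives the first term of the lower bound. For $\xi>0$, Lemma 6.1 allows us to apply Corollary 4.2 to the whole circle, with $K=C/\sqrt\xi$ and $\beta=\frac12$. This gives the second term.

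A piece of road of length $\ell\le1$ lies within $\xi\ell^2/2$ of a tangent circular arc of radius one. Hence $N_0(\delta^2)\le C(1+\sqrt\xi/\delta)$. The inequality assumed in (9) then holds for $\delta=C'(m^{-1}+\xi^{1/4}m^{-1/2})$, with $C'$ large. If $\delta\le\frac18$, this proves the upper bound. Otherwise one vehicle on the concentric unit circle already has cost at most $C\le8C\delta$. ∎

The critical window is thus $\xi\asymp m^{-2}$. For fixed $\xi>0$, the wait changes from order $1/m$ to order $m^{-1/2}$ at a team size of about $\xi^{-1/2}$.

## VII. CONCLUSIONS

The cube-root law of [1] can be improved in order exactly when the targets are carried by a corridor-null set. Dimension one is not sufficient for this. On a road some improvement is always possible, but its size depends on smoothness and curvature. In particular, a single bend that is too tight forces a wait of order at least $m^{-1/2}$ on a $C^2$ road, the rate at which holonomic agents cover a full planar region.

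We have not determined the leading constants, and our extremal examples are obtained by the probabilistic method. The $o(1)$ in Theorem 4.4 cannot be removed for $\alpha=0$, by Theorem 5.3. We do not know whether it can be removed for $0<\alpha<1$. All results concern rare targets, and the effect of a positive arrival rate on these exponents remains open.
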